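\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand{\RR}{\mathbb R}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\spa}{\operatorname{span}}
\newcommand{\Prox}{\operatorname{Prox}}
\newcommand{\SO}{\operatorname{SO}}
\newcommand{\FF}{\mathcal F}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{On the cluster points of orbit differences\\ of averaged mappings in Euclidean space}
\author{Claude}
\date{Autonomous unpublished manuscript}
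\maketitle

\begin{abstract}
\noindent
Let $T$ be an averaged mapping on a Euclidean space with minimal displacement vector $v$, and suppose that $v\neq0$ or that $T$ has a fixed point. Asymptotically, all differences $T^nx-T^ny$ are carried by one moving orthonormal frame. For every prescribed $v$ and $C=\Fix(v+T)$, we determine exactly which cluster sets this frame can have. If $C\neq\varnothing$, then the differences converge when $C+v=C$, and also when the iterates leave some full-dimensional simplex uncollapsed. There is no other obstruction: every remaining continuum of frames orthogonal to $C-C$ is realized by a proximal mapping. Hence the co-dimension condition of Bauschke, Dao and Moursi cannot be relaxed for any $C$ with $C+v\neq C$. For $v\neq 0$ and in dimension at least three, the Douglas--Rachford operators of a compact convex set and a point already produce every possible cluster set of an orbit difference.
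\end{abstract}

\section{Introduction}

In all that follows,
\begin{equation}
\boxed{\quad X\text{ is a finite-dimensional real Hilbert space.}\quad}
\end{equation}
A mapping $T\colon X\to X$ is \emph{averaged} if $T=(1-\alpha)\Id+\alpha N$, where $N$ is nonexpansive and $0<\alpha<1$. Its minimal displacement vector and its (possibly empty) generalized fixed point set are
\[
v:=P_{\overline{\ran}(\Id-T)}0\qquad\text{and}\qquad C:=\Fix(v+T).
\]
Bauschke, Dao and Moursi \cite{BDM} asked when the \emph{orbit differences} $(T^nx-T^ny)_n$ converge. They proved convergence when $C$ is nonempty and of co-dimension at most $1$ \cite[Theorem~3.11]{BDM}. This covers the plane when $v\ne0$ and $C\neq\varnothing$, and their Problem~P3 asks about higher dimensions.

\emph{Our aim is to find all cluster sets that the orbit differences, taken together, can have for given $v$ and $C$.}

Set
\begin{equation}\label{e:YZ}
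Y:=\begin{cases}\spa(C-C),&\text{if }C\neq\varnothing;\\ \RR v,&\text{if }C=\varnothing,\end{cases}
\qquad\text{and}\qquad Z:=Y^\perp .
\end{equation}
The $Y$-component of an orbit difference always converges. The $Z$-component has the form $U_n(q(x)-q(y))+o(1)$, where the linear isometries $U_n\colon\RR^k\to Z$ do not depend on $x$ and $y$, and $k$ is as small as possible. The cluster points of $(U_n)_n$ form a continuum $K$, that is, a nonempty compact connected set. Leaving aside the case $(v,C)=(0,\varnothing)$, our main result (Theorem~\ref{t:main}) states that $k$ and $K$ are subject to exactly two restrictions:
\begin{itemize}
\item if $\varnothing\neq C=C+v$, then $k=0$;
\item if $C\neq\varnothing$ and $k=\dim Z$, then $K$ is a singleton.
\end{itemize}
Proximal mappings obey the second restriction also when $C=\varnothing$, and they realize everything else. Thus, when $C\neq\varnothing$, divergence requires $0<k<\dim Z$. The theorem of \cite{BDM} is the case in which no such integer exists. It also follows that P3 has a negative answer even for Douglas--Rachford operators, whereas the conjecture on two balls in \cite[Example~4.1]{BDM} is true.

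Let us comment on related work. Convergence of $(T^nx+nv)_n$ is known for the Douglas--Rachford operator of two affine subspaces \cite{BM16}. For two convex sets whose distance is attained, \cite{BM17} gives convergence of the shadow sequence, which leaves the behaviour of $(T^nx+nv)_n$ undecided. Fej\'er monotonicity and its relatives confine the cluster points of one sequence at a time; see \cite[Section~2]{BDM} and \cite{AB}. Our second restriction comes instead from comparing different orbits at different times. Ryu's example in $\RR^3$ \cite{Ryu} concerns the directions $T^nx/\|T^nx\|$, while \cite{Bai,BT,GL,Hun} concern weak versus strong convergence in infinite dimensions.

Several ideas in our constructions are borrowed. Sums of convex functions acting on separated time scales go back to Baillon \cite{Bai}. Turning a vector almost without loss by many projections is central to Hundal's example \cite{Hun}. That a loop of such projections can rotate a subspace within itself is known in physics as a geometric phase \cite{AP}. Prescribing orbits first and extending afterwards is the method of Genel and Lindenstrauss \cite{GL}. Here the drift $-nv$ serves in addition as a clock, which switches off each summand once it has done its work.

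Frames are introduced in Section~2, and the second restriction is proved in Section~3. Section~4 contains the constructions, Section~5 the classification, and Section~6 some open problems. For standard notation and results from convex analysis we refer to \cite{BC}. We write $t_+:=\max\{t,0\}$ and denote the distance to a set $V$ by $d_V$.

\section{Frames}

In Sections~2 and~3, $T$ is averaged and $v,C,Y,Z$ are as above. We shall use the following known results.

\begin{fact}\label{f:basic}
{\rm (See \cite{BBR,BC,BR} and \cite[Fact~3.4 and Corollary~2.7]{BDM}.)} Let $x,y\in X$.
\begin{enumerate}
\item $\|Tx-Ty\|^2+\frac{1-\alpha}{\alpha}\|(\Id-T)x-(\Id-T)y\|^2\le\|x-y\|^2$.
\item $T^nx-T^{n+1}x\to v$.
\item $C$ is closed and convex, $C-\RR_+v\subseteq C$, and $T^nc=c-nv$ for all $c\in C$ and $n\geq 0$.
\item If $\Fix T\neq\varnothing$, then $(T^nx)_n$ converges to a point of $\Fix T$.
\item {\rm (Ostrowski)} The cluster points of a bounded sequence in a Euclidean space whose consecutive differences tend to $0$ form a continuum.
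\end{enumerate}
\end{fact}

By (iii), we always have $v\in Y$. Each sequence $(\|T^nx-T^ny\|)_n$ is decreasing. Hence, by polarization,
\begin{equation}\label{e:BV}
\big(\scal{T^nx-T^nx'}{T^ny-T^ny'}\big)_n\quad\text{has bounded variation}
\end{equation}
for all $x,x',y,y'\in X$. The \emph{asymptotic rank} $r(T)$ is the largest $r$ for which there are points $x^0,\dots,x^r$ such that the Gram matrices of $(T^nx^i-T^nx^0)_{1\le i\le r}$ have an invertible limit. Finally, $\FF_k(Z)$ denotes the compact manifold of linear isometries $\RR^k\to Z$, which we call \emph{frames}. Note that $\FF_0(Z)$ is a singleton.

\begin{proposition}\label{p:frame}
For all $x,y\in X$, the sequence $(P_Y(T^nx-T^ny))_n$ converges. Furthermore, there are $k\ge0$, a mapping $q\colon X\to\RR^k$ such that $q(X)-q(X)$ spans $\RR^k$, and frames $U_n\in\FF_k(Z)$ such that
\begin{equation}\label{e:rep}
(\forall x,y\in X)\qquad P_Z(T^nx-T^ny)-U_n\big(q(x)-q(y)\big)\to0 .
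\end{equation}
For every such representation, $q$ is nonexpansive and the following hold:
\begin{enumerate}
\item The cluster set $K$ of $(U_n)_n$ is a continuum. It is determined by $T$ up to right multiplication by one orthogonal matrix.
\item If $U_n\to U$ along a subsequence, then the limits of all orbit differences along this subsequence span $Y\oplus\ran U$. Thus $r(T)=\dim Y+k$, and the point $x^0$ in the definition of $r(T)$ may be prescribed.
\item All orbit differences converge if and only if $K$ is a singleton.
\end{enumerate}
\end{proposition}

\begin{proof}
The space $Y$ is spanned by limits of convergent orbit differences, namely by $c-c'=T^nc-T^nc'$ with $c,c'\in C$, or by $v=\lim(T^n0-T^n(T0))$. So the first claim follows from \eqref{e:BV}.

Set $D_nx:=P_Z(T^nx-T^n0)$. Then $\lim\scal{D_nx}{D_ny}$ exists and is a positive semidefinite kernel of rank $k\le\dim Z$. Write it as $\scal{q(x)}{q(y)}$, where $q(X)$ spans $\RR^k$; note that $q(0)=0$. Pick a basis $q(x^1),\dots,q(x^k)$ and define linear maps $L_n\colon\RR^k\to Z$ by $L_nq(x^i):=D_nx^i$. Then $L_n^*L_n\to\Id$. If $q(x)=\sum_i\lambda_iq(x^i)$, then
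\[
\|D_nx-L_nq(x)\|^2\to\Big\|q(x)-\sum_i\lambda_iq(x^i)\Big\|^2=0.
\]
Hence \eqref{e:rep} holds with $U_n:=L_n(L_n^*L_n)^{-1/2}$ for large $n$.

Now take any representation \eqref{e:rep}. The numbers $\|q(x)-q(y)\|$ are determined by $T$ and are at most $\|x-y\|$. So $q$ is nonexpansive, and $q-q(0)$ is unique up to an orthogonal matrix. Given $q$, the frames are unique up to $o(1)$. They satisfy $U_{n+1}-U_n\to0$ by Fact~\ref{f:basic}(ii), and so Fact~\ref{f:basic}(v) yields (i). The span in (ii) contains $Y$ and its projection onto $Z$ is $\ran U$; it does not change if we only use differences with $y=x^0$. This gives (ii). Item (iii) is immediate from \eqref{e:rep}.
\end{proof}

We call $K$ a \emph{frame set} of $T$. The first restriction on it is elementary.

\begin{proposition}\label{p:line}
If $\varnothing\neq C=C+v$, then $k=0$.
\end{proposition}

\begin{proof}
Let $x\in X$. We have $\|Tx+v-c\|\le\|x-c\|$ for all $c\in C=C+\RR v$, which forces $\scal{Tx+v-x}{v}=0$. Hence $T(x+v)-Tx$ has inner product $\|v\|^2$ with $v$. Its norm is at most $\|v\|$, so it equals $v$. Therefore $T^nx+nv=(v+T)^nx$. Since $v+T$ is averaged, this sequence converges to a point of $C$. Thus $P_Z(T^nx-T^ny)\to0$ for all $x,y$.
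\end{proof}

\section{Rigidity in full rank}

We first need a lemma on real sequences.

\begin{lemma}\label{l:sum}
Let $(a_n)_n$ and $(w_n)_n$ be sequences in $\RR_+$ such that $\sum a_n<\infty$ and $w_n\to0$. Let $M>0$ and $0<\delta\le1$. Suppose that, for all large $n$ and all $m>n$,
\[
\sum_{n\le l<m}\Big(w_l+a_l+\frac1l\Big)\le\delta\quad\Rightarrow\quad|w_n-w_m|\le M(a_n+a_m).
\]
Then $\sum w_n<\infty$.
\end{lemma}

\begin{proof}
The numbers $w_l+a_l+1/l$ tend to $0$ and are not summable. So we can split a tail of the integers into consecutive blocks $I_j=\{n_j,\dots,n_{j+1}-1\}$ on each of which their sum lies in $[\delta/4,\delta/2]$. Since $|I_j|/n_{j+1}\le1/2$, we have $n_{j+1}\le2n_j$.

Let $A_j$ be the sum of the $a_l$, and $\bar w_j$ the mean of the $w_l$, over $I_j$. Averaging the hypothesis over $I_j\times I_{j+1}$ gives
\[
\bar w_j\le\bar w_{j+1}+M\big(A_j/|I_j|+A_{j+1}/|I_{j+1}|\big).
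\]
As $\bar w_j\to0$, it follows that $\bar w_i\le2M\sum_{j\ge i}A_j/|I_j|$. For large $j$ we have $A_j\le\delta/8$ and hence $\delta/8\le|I_j|(\bar w_j+1/n_j)$. With $M':=16M/\delta$, we obtain for large $i$
\[
\sup_{j\ge i}\bar w_j\le M'\sum_{j\ge i}A_j\Big(\bar w_j+\frac1{n_j}\Big)
\le\frac12\sup_{j\ge i}\bar w_j+M'\sum_{j\ge i}\frac{A_j}{n_j}.
\]
Consequently, for large $i_0$,
\[
\sum_{i\ge i_0}|I_i|\,\bar w_i\le2M'\sum_{j\ge i_0}\frac{A_j}{n_j}\sum_{i\le j}|I_i|\le4M'\sum_jA_j<\infty.\qedhere
\]
\end{proof}

It is classical that a Fej\'er monotone sequence has finite length if the target set has nonempty interior \cite[Proposition~5.10]{BC}. In the next result, $C$ may be as small as a ray.

\begin{theorem}[rigidity]\label{t:rigid}
Suppose that $r(T)=\dim X$, and that $C\ne\varnothing$ or $T$ is a proximal mapping. Then every orbit difference has finite length and hence converges.
\end{theorem}

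\begin{proof}
Let $d:=\dim X$. Take $x^0,\dots,x^d$ as in the definition of $r(T)$, with $x^0\in C$ if $C\ne\varnothing$. For $0\le i\le d$ set
\[
u_n^i:=T^nx^i-T^nx^0,\qquad h_n^i:=u_{n+1}^i-u_n^i .
\]
Let $L_n\colon\RR^d\to X$ have the columns $u_n^1,\dots,u_n^d$. Throughout, $n$ is so large that $L_n$ is invertible with uniformly bounded inverse. The constants in $O(\cdot)$ do not depend on the indices. The numbers
\[
a_n:=\sum_{0\le i<j\le d}\big(\|u_n^i-u_n^j\|^2-\|u_{n+1}^i-u_{n+1}^j\|^2\big)
\]
are sums of nonnegative terms, and $\sum a_n<\infty$.

\emph{Step 1: each step is almost an infinitesimal rotation.}
Set $B_n:=(L_{n+1}-L_n)L_n^{-1}$. Fact~\ref{f:basic}(i) gives $\|B_n\|^2=O(a_n)$. By polarization,
\[
L_n^*(B_n+B_n^*+B_n^*B_n)L_n=L_{n+1}^*L_{n+1}-L_n^*L_n=O(a_n).
\]
Thus $B_n+B_n^*=O(a_n)$, and the skew operators $W_n:=(B_n-B_n^*)/2$ satisfy
\begin{equation}\label{e:skew}
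W_n\to0,\qquad h_n^i=W_nu_n^i+O(a_n),\qquad \scal{h_n^i}{u_n^i}=O(a_n).
\end{equation}
We claim that $\sum\|W_n\|<\infty$.

\emph{Step 2: the claim holds if $T$ is proximal.}
In this case $\Id-T$ is the gradient of a convex function. Its cyclic monotonicity at $T^nx^0,T^nx^i,T^nx^j$ reads
\[
\scal{h_n^i}{u_n^j}\ge\scal{h_n^i}{u_n^i}+\scal{h_n^j}{u_n^j}.
\]
By \eqref{e:skew}, $\scal{W_nu_n^i}{u_n^j}\ge-O(a_n)$. Exchanging $i$ and $j$ changes the sign of the left side. Hence $L_n^*W_nL_n=O(a_n)$ and $W_n=O(a_n)$.

\emph{Step 3: the claim holds if $C\neq\varnothing$.}
Now $T^nx^i=x^0+u_n^i-nv$ and $(\Id-T)T^nx^i=v-h_n^i$. Since $\Id-T$ is monotone, for all $m\ge0$ and all $i,j$,
\begin{equation}\label{e:mono}
\scal{u_n^i-u_m^j+(m-n)v}{h_n^i-h_m^j}\le0 .
\end{equation}
Taking $j=0$ and $m\in\{0,2n\}$, we find
\[
n|\scal{v}{h_n^i}|\le-\scal{u_n^i}{h_n^i}=O(a_n).
\]
So, for $n\le m\le2n$, the term containing $v$ in \eqref{e:mono} is $O(a_n+a_m)$. Using \eqref{e:skew} and skewness, we get
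\[
\scal{(W_m-W_n)u_n^i}{u_m^j}=\scal{u_n^i-u_m^j}{W_nu_n^i-W_mu_m^j}\le O(a_n+a_m).
\]
Let $\Delta_n$ be the simplex with vertices $u_n^0,\dots,u_n^d$. By bilinearity,
\begin{equation}\label{e:simplex}
(\forall u\in\Delta_n)(\forall u'\in\Delta_m)\qquad\scal{(W_m-W_n)u}{u'}\le O(a_n+a_m).
\end{equation}
There is $\rho>0$, independent of $n$, such that $\Delta_n$ contains a closed ball of radius $2\rho$; call its centre $s_n$. By \eqref{e:skew}, there is $0<\delta\le1/2$ such that
\begin{equation}\label{e:window}
\sum_{n\le l<m}\big(\|W_l\|+a_l+1/l\big)\le\delta
\end{equation}
implies $m\le2n$ and $\max_i\|u_n^i-u_m^i\|\le\rho$. Assume \eqref{e:window}. Comparing support functions, we see that the ball of radius $\rho$ about $s_n$ lies in $\Delta_n\cap\Delta_m$. Let $\|e\|,\|e'\|\le\rho$, and add the inequalities \eqref{e:simplex} for the pairs $(s_n+e,s_n+e')$ and $(s_n-e,s_n-e')$. The result is
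\[
2\scal{(W_m-W_n)e}{e'}\le O(a_n+a_m).
\]
Thus \eqref{e:window} implies $\|W_m-W_n\|=O(a_n+a_m)$. Lemma~\ref{l:sum}, with $w_n:=\|W_n\|$, proves the claim.

\emph{Step 4: conclusion.}
By the claim and \eqref{e:skew}, $(L_n)_n$ has bounded variation, and so does $(L_n^{-1})_n$. By \eqref{e:BV}, $(L_n^*(T^nx-T^ny))_n$ has bounded variation for all $x,y$. Therefore the same is true of $(T^nx-T^ny)_n$.
\end{proof}

\begin{corollary}\label{c:sym}
Suppose that $v\ne0$, and that $C\ne\varnothing$ or $T$ is proximal. If $T$ commutes with a group of linear isometries that fixes $v$ and acts irreducibly on $\{v\}^\perp$, then all orbit differences converge.
\end{corollary}

\begin{proof}
The span in Proposition~\ref{p:frame}(ii) contains $v$ and is invariant under the group. So it equals $\RR v$ or $X$. In the first case $k=0$, and in the second Theorem~\ref{t:rigid} applies.
\end{proof}

\section{Mappings with a prescribed frame set}

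Projecting $U\xi$ onto the range of another frame $U'$ gives $U'(U'^*U\xi)$. So the coordinates $\xi$ are nearly preserved when $U'^*U$ is close to $\Id$. We first show that one spare dimension suffices to follow any continuum with a finite total error.

\begin{fact}[Chow--Rashevskii]\label{f:chow}
{\rm (See \cite[Chapter~5]{AS}.)} Suppose that a family of smooth vector fields on a connected manifold, together with its iterated Lie brackets, spans every tangent space. Then any two points are joined by finitely many arcs of integral curves of the family, run forwards or backwards.
\end{fact}

\begin{lemma}\label{l:chain}
Let $Z$ be a Euclidean space, let $1\le k<\dim Z$, and let $K\subseteq\FF_k(Z)$ be a continuum. Then there is a sequence $(F_j)_{j\ge1}$ in $\FF_k(Z)$ with cluster set $K$ such that
\begin{equation}\label{e:chain}
\sum_j\|F_{j+1}^*F_j-\Id\|<\infty\qquad\text{and}\qquad(\forall j)\quad\bigcap_{i\ge j}\ran F_i=\{0\}.
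\end{equation}
In particular, $\|F_{j+1}-F_j\|^2\le2\|F_{j+1}^*F_j-\Id\|\to0$.
\end{lemma}

\begin{proof}
Call $\sum\|F_{j+1}^*F_j-\Id\|$ the cost of a finite chain of frames. Let $O\subseteq\FF_k(Z)$ be open and connected. We claim that any two points of $O$ are joined by chains in $O$ of arbitrarily small cost.

Identify $Z$ with $\RR^m$, and let $E\colon\RR^k\to\RR^m$ be the standard inclusion. The map $\pi\colon G\mapsto GE$ is the quotient map from $\SO(m)$ onto $\FF_k(Z)=\SO(m)/\SO(m-k)$. It is open and has connected fibres, so $\pi^{-1}(O)$ is open and connected. Set $\Omega_{ia}:=e_ae_i^*-e_ie_a^*$. Since $[\Omega_{ia},\Omega_{ja}]=\pm\Omega_{ij}$ and $[\Omega_{ia},\Omega_{ib}]=\pm\Omega_{ab}$ for distinct indices, the matrices $\Omega_{ia}$ with $i\le k<a$ generate the Lie algebra of $\SO(m)$. By Fact~\ref{f:chow}, any two points of $\pi^{-1}(O)$ are joined within this set by finitely many arcs $t\mapsto G\exp(t\Omega_{ia})$ with $i\le k<a$. A step of size $\theta$ along the image of such an arc costs
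\[
\|E^*\exp(-\theta\Omega_{ia})E-\Id\|=1-\cos\theta\le\theta^2/2 .
\]
Subdividing the arcs finely proves the claim.

For $s=1,2,\dots$, let $O_s$ be the component of $\{F\in\FF_k(Z)\mid d_K(F)<1/s\}$ that contains $K$; it is open. Choose a finite set $S_s\subseteq O_s$ that contains a $1/s$-net of $K$ and whose members have ranges with intersection $\{0\}$. This is possible because, for each $z\ne0$, the frames whose range misses $z$ are dense. Fix a point of $K$. By the claim, there is a chain in $O_s$ of cost at most $2^{-s}$ that starts and ends at this point and visits all of $S_s$. Concatenate these chains.
\end{proof}

For the rest of this section, $v$ and $C$ are given and $T$ is to be found. We call $(v,C)$ \emph{admissible} if
\begin{equation}
\boxed{\quad C\subseteq X\text{ is closed and convex},\quad C-\RR_+v\subseteq C,\quad (v,C)\ne(0,\varnothing).\quad}
\end{equation}
We fix an admissible pair and define $Y$ and $Z$ by \eqref{e:YZ}. Conjugating a mapping by a translation translates its generalized fixed point set. It changes neither the minimal displacement vector nor the frame sets, and it preserves proximality. So we may translate $C$. We make the following choices.

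If $C\ne\varnothing$, we arrange that $0\in C$, and we set $H:=C$ and $f_0:=d_C\circ P_Y$. If moreover $C+v\ne C$, we place the origin so that there is a linear functional $\ell$ with
\begin{equation}\label{e:clock}
\ell(v)=-1,\qquad \ell|_Z=0,\qquad \ell\ge0\ \text{ on }H .
\end{equation}
To do so, note that $C\subseteq C+v$, take $c\in C$ with $c+v\notin C$, and set $c_0:=P_C(c+v)$ and $e:=c+v-c_0\in Y$. Then $\scal ev=\|e\|^2-\scal e{c-c_0}>0$, and $\ell:=-\scal e\cdot/\scal ev$ attains its minimum over $C$ at $c_0$. We move $c_0$ to the origin. When $C$ is a cone, the minimum is also attained at $0$ and we do not translate.

If $C=\varnothing$, we set $H:=-\RR_+v$, $\ell:=-\scal v\cdot/\|v\|^2$ and $f_0:=\exp(-\ell)$. Then \eqref{e:clock} holds as well.

\begin{lemma}\label{l:drift}
Let $g\colon X\to\RR_+$ be convex, zero on $H$, and positive outside $Y$. Set
\begin{equation}\label{e:T}
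f:=f_0+g\qquad\text{and}\qquad T:=\Prox_f-v .
\end{equation}
Then $T$ is a proximal mapping with minimal displacement vector $v$, and $\Fix(v+T)=C$. Moreover, $T^n0\in Y$ for all $n$, and $R_0:=\sup_n\|T^n0+nv\|<\infty$.
\end{lemma}

\begin{proof}
The mapping $T$ is the proximal mapping of $f(\cdot+v)+\scal v\cdot$, and $\Fix(v+T)$ is the set of minimizers of $f$. If $C\ne\varnothing$, then this set is $C$, and $T^n0=-nv$.

If $C=\varnothing$, then $f>0=\inf f$, so there is no minimizer. For $x\in H$, the point $p:=\Prox_{f_0}x=x+\exp(-\ell(p))\nabla\ell$ lies in $H$, where $g$ is minimal. Hence $p=\Prox_fx$. By induction, $T^n0\in H$, $\ell(T^n0)\ge n$, and $\|T^n0+nv\|\le\|\ell\|\sum_{i\ge0}\exp(-i)$.

In both cases $T^n0/n\to-v$, and Fact~\ref{f:basic}(ii) identifies the minimal displacement vector.
\end{proof}

We now come to the main construction.

\begin{proposition}\label{p:prox}
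Let $0\le k\le\dim Z$ and let $K\subseteq\FF_k(Z)$ be a continuum. Suppose that $k=0$ if $\varnothing\ne C=C+v$, and that $K$ is a singleton if $k=\dim Z$. Then there is a sublinear function $g$ as in Lemma~\ref{l:drift} for which $K$ is a frame set of the mapping \eqref{e:T}. The associated mapping $q$ satisfies $q(0)=0$ and $q(X)=\RR^k$.
\end{proposition}

\begin{proof}
If $k=0$, take $g:=\|P_Z\cdot\|$; then every sequence $(P_ZT^nx)_n$ is eventually zero. So let $k\ge1$, in which case \eqref{e:clock} is available.

For any $g$ as in Lemma~\ref{l:drift}, call $(x_n)_{n\ge n_0}$ an \emph{$R$-orbit} if $x_{n+1}=Tx_n$ and $\|x_n+nv\|\le R$ for all $n\ge n_0$. By nonexpansiveness, the orbit that starts at time $N$ at the point $T^N0+x$ is an $R$-orbit for every $R\geq R_0+\|x\|$. Given an $R$-orbit, set $z_n:=P_Zx_n$ and $p_n:=\Prox_fx_n=x_{n+1}+v$. The subgradients of $f_0$ lie in $Y$. Hence
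\begin{equation}\label{e:orbit}
\|z_n\|\le R,\qquad P_Zp_n=z_{n+1},\qquad z_n-z_{n+1}\in P_Z\big(\partial g(p_n)\big).
\end{equation}
Since $\|p_n+nv\|\le R$, we also have
\begin{equation}\label{e:time}
n/2\le\ell(p_n)\le2n\qquad\text{whenever }n\ge2R\|\ell\|.
\end{equation}
In Steps 1--4 we assume that $k<\dim Z$.

\emph{Step 1: the function $g$.}
Take $(F_j)_j$ from Lemma~\ref{l:chain} and set $V_j:=\ran F_j$. By \eqref{e:chain} and compactness,
\[
\gamma_j:=\min_{z\in Z,\ \|z\|=1}\ \sup_{i\ge j}d_{V_i}(z)>0 .
\]
Starting from $N_1:=1$ and $b_0:=1$, define
\[
\varepsilon_j:=\frac{2^{-j}}{N_j},\quad
M_j:=N_j+\frac j{\varepsilon_j},\quad
b_j:=\min\Big\{b_{j-1},\frac{\gamma_j}j,\frac{2^{-j}}{M_j}\Big\},\quad
N_{j+1}:=\Big\lceil\frac{j+1}{b_j}\Big\rceil .
\]
Then $N_j$ and $M_j$ are integers with $j\le N_j<M_j<N_{j+1}$. Set
\[
g:=\sum_{j\ge1}g_j,\qquad g_j(x):=\varepsilon_j\big(d_{V_j}(P_Zx)-b_j\ell(x)\big)_+ .
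\]
This function is finite, sublinear, nonnegative, and zero on $H$. If $g(x)=0$, then $\ell(x)\geq0$ and $\gamma_j\|P_Zx\|\le b_j\ell(x)\le\gamma_j\ell(x)/j$ for every $j$. Hence $x\in Y$, and Lemma~\ref{l:drift} applies.

\emph{Step 2: between the times $N_j$ and $N_{j+1}$, the iteration nearly projects onto $V_j$.}
Consider an $R$-orbit. Let $j>2R\|\ell\|+2R+1$ satisfy $N_j\ge n_0$, and let $N_j\le n<N_{j+1}$. For $i<j$, \eqref{e:time} gives
\[
b_i\ell(p_n)\ge b_{j-1}N_j/2\ge j/2>R,
\]
so $g_i$ vanishes near $p_n$. The function $\sum_{i>j}g_i$ is Lipschitz in the directions of $Z$ with constant $2^{-j}/N_{j+1}$. Write $w_n:=z_n-P_{V_j}z_n$ for $N_j\le n\le N_{j+1}$. The sum rule and \eqref{e:orbit} yield
\begin{equation}\label{e:step}
z_n-z_{n+1}=\varepsilon_j\theta_n\omega_n+e_n,\qquad\sum_{N_j\le n<N_{j+1}}\|e_n\|\le2^{-j}.
\end{equation}
Here $\omega_n\in Z\cap V_j^\perp$, with $\omega_n=w_{n+1}/\|w_{n+1}\|$ if $w_{n+1}\ne0$. Also $\theta_n\in[0,1]$, with $\theta_n=1$ if $\|w_{n+1}\|>b_j\ell(p_n)$. It follows that
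\[
\|w_{n+1}\|\le\|w_n\|+\|e_n\|,
\]
and that $\varepsilon_j$ may be subtracted on the right if $\|w_{n+1}\|>b_j\ell(p_n)$. The latter cannot happen for all $N_j\le n<M_j$, since then $\|w_{M_j}\|\le R+1-j<0$. So some such $n$ satisfies $\|w_{n+1}\|\le2b_jM_j\le2^{1-j}$, whence $\|w_{N_{j+1}}\|\le3\cdot2^{-j}$.

By \eqref{e:step}, the $V_j$-component of $z_n$ moves by at most $2^{-j}$ during this period. With $\zeta_j:=F_j^*z_{N_j}$, we conclude that
\begin{align}
\|z_{N_{j+1}}-F_j\zeta_j\|&\le2^{2-j},\label{e:end}\\
\|z_n-F_j\zeta_j\|&\le d_{V_j}(z_{N_j})+2^{1-j}\qquad(N_j\le n<N_{j+1}).\label{e:mid}
\end{align}

\emph{Step 3: the coordinates converge.}
Applying $F_{j+1}^*$ in \eqref{e:end} gives
\begin{equation}\label{e:zeta}
\|\zeta_{j+1}-\zeta_j\|\le R\|F_{j+1}^*F_j-\Id\|+2^{2-j}.
\end{equation}
By \eqref{e:chain}, $(\zeta_j)_j$ has a limit $\zeta$. By \eqref{e:end} again,
\[
d_{V_{j+1}}(z_{N_{j+1}})\le2^{2-j}+R\|F_{j+1}-F_j\|\to0.
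\]
Set $U_n:=F_j$ for $N_j\le n<N_{j+1}$. This sequence does not depend on the orbit, its cluster set is $K$, and $U_{n+1}-U_n\to0$. Now \eqref{e:mid} shows that $z_n-U_n\zeta\to0$. Applying this to the orbits that start at time $0$, we obtain $q\colon X\to\RR^k$ such that
\begin{equation}\label{e:q}
(\forall x\in X)\qquad P_ZT^nx-U_nq(x)\to0 .
\end{equation}
In particular, $q$ is nonexpansive and $q(0)=0$.

\emph{Step 4: $q$ is onto.}
Let $\rho>1$ and $R:=R_0+\rho$. For $\xi\in\RR^k$ with $\|\xi\|\le\rho$, consider the $R$-orbit that starts at time $N_j$ at $x_\xi:=T^{N_j}0+F_j\xi$. For this orbit $\zeta_j=\xi$. Moreover $\zeta=q(x_\xi)$, because $U_{n+N_j}-U_n\to0$ as $n\to\infty$. Summing \eqref{e:zeta}, we can fix $j$ so large that $\|q(x_\xi)-\xi\|\le1$ for all these $\xi$. If $\|\xi_0\|\le\rho-1$, then $\xi\mapsto\xi_0+\xi-q(x_\xi)$ is a continuous self-map of the ball of radius $\rho$. Brouwer's theorem gives $\xi_0\in q(X)$. Hence $q(X)=\RR^k$, and \eqref{e:q} shows that $K$ is a frame set of $T$.

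\emph{Step 5: the case $k=\dim Z$ and $K=\{U\}$.}
Set
\[
g(x):=\sum_{j\ge1}4^{-j}\big(\|P_Zx\|-2^{-j}\ell(x)\big)_+ .
\]
Again $g$ is sublinear and Lemma~\ref{l:drift} applies. Along an $R$-orbit and for $n>2R\|\ell\|$, the summands with $2^{-j}>2R/n$ vanish near $p_n$, by \eqref{e:time}. Thus $\|z_n-z_{n+1}\|\le6R^2/n^2$, and \eqref{e:q} holds with $U_n:=U$ and $q(x):=U^*\lim P_ZT^nx$. Given $\rho>1$, the same estimate shows for large $N$ that $\|q(T^N0+U\xi)-\xi\|\le1$ whenever $\|\xi\|\le\rho$. We finish as in Step~4.
\end{proof}

By Theorem~\ref{t:rigid}, the remaining case needs a mapping that is not proximal.

\begin{proposition}\label{p:empty}
Let $C=\varnothing$ and $k=\dim Z$. Then every continuum $K\subseteq\FF_k(Z)$ is a frame set of a firmly nonexpansive mapping $T$ with minimal displacement vector $v$ and $\Fix(v+T)=\varnothing$.
\end{proposition}

\begin{proof}
By Proposition~\ref{p:prox}, we may assume that $K$ is not a singleton. Being a continuum, $K$ is the cluster set of a sequence $(F_j)_{j\ge0}$ in $K$ with $F_j-F_{j-1}\to0$. After dropping finitely many terms, we can write $F_{j-1}=\exp(\Omega_j')F_j$, where the $\Omega_j'$ are skew operators on $Z$ with $1\ge\|\Omega_j'\|\to0$. Divide the $j$th step into $2^j$ equal steps. This gives frames $(U_n)_{n\ge0}$ with cluster set $K$ and skew operators $\Omega_n$ such that
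\[
U_{n-1}=\exp(\Omega_n)U_n,\quad\|\Omega_n\|\le1,\quad\sum\|\Omega_n\|^2<\infty,\quad\sum\|\Omega_{n+1}-\Omega_n\|<\infty .
\]
Set $B_n:=\exp(\Omega_n)/\cos\|\Omega_n\|-\Id$. Since $\scal{\exp(\Omega_n)z}z\ge\|z\|^2\cos\|\Omega_n\|$, each $B_n$ is monotone. The sequence $(B_n)_n$ has bounded variation, so we may define
\[
\delta_n:=\frac2{\|v\|^2}\sum_{i\ge n}\|B_{i+1}-B_i\|,\qquad t_0:=0,\qquad t_n:=t_{n-1}+1+\delta_n .
\]
The pairs $(z-t_nv,\ B_nz+(1+\delta_n)v)$, where $n\ge1$, $z\in Z$ and $\|z\|\le1$, form a monotone set. Indeed, this is clear for equal indices, and for $n<m$ we have
\[
\scal{z-z'}{B_nz-B_mz'}\ge-2\|B_n-B_m\|\ge-(t_m-t_n)(\delta_n-\delta_m)\|v\|^2 .
\]
Let $T$ be the resolvent of a maximally monotone extension. By Minty's theorem, $T$ is defined on $X$ and firmly nonexpansive. For $z\in Z$ with $\|z\|\le1$, we have
\[
T(z-t_{n-1}v)=\cos\|\Omega_n\|\exp(-\Omega_n)z-t_nv.
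\]
Hence, for $\|\xi\|\le1$,
\begin{equation}\label{e:rot}
T^n(U_0\xi)=\kappa_nU_n\xi-t_nv,\qquad\text{where }\ \kappa_n:=\prod_{i\le n}\cos\|\Omega_i\|\to\kappa>0 .
\end{equation}
In particular, $T^n0-T^{n+1}0\to v$, so $v$ is the minimal displacement vector. The points $0,T0,U_0e_1,\dots,U_0e_k$ show that $r(T)=\dim X$. As $(U_n)_n$ diverges, Theorem~\ref{t:rigid} forces $\Fix(v+T)=\varnothing$.

Finally, let $q$ and $(U_n')_n$ represent $T$ as in \eqref{e:rep}, and let $O$ be the $k\times k$ matrix with columns $(q(U_0e_i)-q(0))/\kappa$. By \eqref{e:rot}, $U_n'O-U_n\to0$. So $O$ is orthogonal, and $K$ is a frame set of $T$.
\end{proof}

\section{The possible cluster sets}

We can now assemble our main result. By Fact~\ref{f:basic}(iii), the pair $(v,C)$ of an averaged mapping is admissible unless it equals $(0,\varnothing)$.

\begin{theorem}[classification of frame sets]\label{t:main}
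Let $(v,C)$ be admissible, let $Z$ be given by \eqref{e:YZ}, let $0\le k\le\dim Z$, and let $K\subseteq\FF_k(Z)$. There is an averaged mapping $T$ with minimal displacement vector $v$, with $\Fix(v+T)=C$, and with frame set $K$ if and only if $K$ is a continuum and the following hold:
\begin{enumerate}
\item If $\varnothing\ne C=C+v$, then $k=0$.
\item If $C\ne\varnothing$ and $k=\dim Z$, then $K$ is a singleton.
\end{enumerate}
In that case $T$ can be chosen firmly nonexpansive. It can be chosen proximal if and only if, in addition, $k<\dim Z$ or $K$ is a singleton. If $C$ is a nonempty cone, then $T$ can be chosen to be the Douglas--Rachford operator
\[
T=\Id-P_A+P_B(2P_A-\Id)
\]
of a compact convex set $A$ and the singleton $B=\{-v\}$.
\end{theorem}

\begin{proof}
The conditions are necessary by Propositions~\ref{p:frame} and~\ref{p:line} and Theorem~\ref{t:rigid}. They are sufficient by Propositions~\ref{p:prox} and~\ref{p:empty}. If $C$ is a nonempty cone, then the function $f$ in \eqref{e:T} is finite and sublinear. It is therefore the support function of the compact convex set $A:=\partial f(0)$, and Moreau's decomposition gives $T=\Id-P_A-v$.
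\end{proof}

The first consequence shows how far \cite[Theorem~3.11]{BDM} can be extended in terms of $v$ and $C$.

\begin{corollary}\label{c:sharp}
Let $(v,C)$ be admissible. All orbit differences of all averaged mappings with these data converge if and only if one of the following holds:
\begin{enumerate}
\item $C\ne\varnothing$ and $\operatorname{codim}C\le1$.
\item $C\ne\varnothing$ and $C+v=C$.
\item $C=\varnothing$ and $\dim X\le2$.
\end{enumerate}
In every other case, some proximal mapping with these data has a divergent orbit difference.
\end{corollary}

\begin{proof}
In (i) and (iii) we have $\dim Z\le1$, so every $\FF_k(Z)$ is finite. In (ii) we have $k=0$. Otherwise $\dim Z\ge2$, and we apply Theorem~\ref{t:main} with $k=1$ and $K=\FF_1(Z)$.
\end{proof}

\begin{corollary}\label{c:single}
Let $\dim X\ge3$, let $v\ne0$, and let $S\subseteq X$. The following are equivalent:
\begin{enumerate}
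\item $S$ is the cluster set of an orbit difference of an averaged mapping with minimal displacement vector $v$.
\item $S$ is a continuum on which $\|\cdot\|$ and $\scal\cdot v$ are constant.
\item Item {\rm(i)} holds for the Douglas--Rachford operator of a compact convex set and a singleton.
\end{enumerate}
\end{corollary}

\begin{proof}
(iii)$\Rightarrow$(i) is clear. (i)$\Rightarrow$(ii) follows from Proposition~\ref{p:frame}, because $v\in Y$.

(ii)$\Rightarrow$(iii): Let $C:=-\RR_+v$, so that $Z=\{v\}^\perp$. Write $S=\beta v+\rho K$, where $\rho\ge0$ and $K$ is a continuum in the unit sphere $\FF_1(Z)$. Take $T$ and $q$ from Proposition~\ref{p:prox}; as above, $T$ is a Douglas--Rachford operator of the required kind. Pick $x$ with $q(x)=\rho$. Then $(T^nx-T^n0)_n$ has cluster set $\mu v+\rho K$ for some $\mu\in\RR$. Choose an integer $m\ge0$ and a real $\lambda\ge0$ with $\lambda-m=\beta-\mu$. Then
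\[
T^n(T^mx)-T^n(-\lambda v)=T^{n+m}x-T^{n+m}0+(\lambda-m)v
\]
has cluster set $S$.
\end{proof}

Two examples show how close convergence and divergence lie to each other.

\begin{example}[Douglas--Rachford in $\RR^3$]
Let $A$ and $B$ be nonempty compact convex subsets of $\RR^3$, and let $T$ be their Douglas--Rachford operator. If $(a,b)\in A\times B$ is a nearest pair, then $T^na=a-n(a-b)$. So $v=a-b$ and $a\in C$.

Suppose that both sets are invariant under one rotation about a line, through an angle that is not a multiple of $\pi$. Place the origin on this line. The rotation commutes with $T$ and hence fixes $v$. By Corollary~\ref{c:sym}, or by Fact~\ref{f:basic}(iv) if $v=0$, the sequence $(T^nx+nv)_n$ converges for every $x$. This includes the case of two balls conjectured in \cite[Example~4.1]{BDM}.

Invariance under a half-turn is not enough. The sets constructed for Corollary~\ref{c:single} are invariant under the half-turn about $\RR v$, because $f$ is even in the $Z$-variable. Yet $(T^nx+nv)_n$ can have a whole circle as its cluster set.
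\end{example}

\begin{example}[one spare dimension]
Let $X=\RR^4$, $v\ne0$, $C=-\RR_+v$, $U\in\FF_2(Z)$ and $K=\{UO\mid O\in\SO(2)\}$. Theorem~\ref{t:main} yields a proximal mapping all of whose orbit differences approach the three-dimensional subspace $\RR v\oplus\ran U$. Within this subspace they turn together about $\RR v$ and cluster at every angle. In $\RR^3$ itself, no proximal mapping and no averaged mapping with $C\neq\varnothing$ has this frame set. So the fourth coordinate is needed, although it tends to $0$ along every orbit difference.
\end{example}

\section{Open problems}

The following questions are not settled here.
\begin{itemize}
\item[\textbf{Q1:}] Which frame sets occur when $v=0$ and $\Fix T=\varnothing$?
\item[\textbf{Q2:}] We have prescribed $K$ but not $q$. Which mappings $q$ can appear in \eqref{e:rep}?
\item[\textbf{Q3:}] What is the counterpart of Theorem~\ref{t:rigid} in an infinite-dimensional Hilbert space?
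\end{itemize}

\end{document}
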